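\documentclass[reqno]{amsart}
\usepackage{amssymb,mathtools}
\usepackage[hidelinks]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\re}{\mathrm{e}}
\newcommand{\ri}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Order}[1]{\mathrm{O}(#1)}
\DeclareMathOperator{\Real}{Re}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\begin{document}

\title[Essential convergence rate without step-size restriction]{Essential convergence rate of ordinary differential equations without step-size restriction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{optimization, ordinary differential equations, time rescaling, Runge--Kutta methods, long steps}

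\begin{abstract}
An ordinary differential equation (ODE) that models an optimization method converges as fast as one likes after a change of time. Ushiyama, Sato and Matsuo showed that this gain is lost in discretization if every step respects the stability domain: the normalized time covered by $k$ steps is then at most linear in $k$. In this letter, we allow arbitrary positive step sizes and ask only that the accumulated amplification stay bounded. For every explicit Runge--Kutta method we determine the exact order of the time that can be covered. The linear bound persists for oscillatory models such as the ODE of Nesterov's method. For dissipative models it gives way to a larger power of $k$, computed from the zeros of the stability function. For the rescaled gradient flow we also bound the objective value itself from below, with no stability assumption.
\end{abstract}
\maketitle

\section{Introduction}
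Many methods for the problem $\min_{x\in\RR^d}f(x)$ are discretizations of ordinary differential equations (ODEs). The explicit Euler method turns the gradient flow $\dot x=-\nabla f(x)$ into steepest descent, and Nesterov's accelerated method has the continuous limit~\cite{Su}
\begin{equation}\label{suODE}
 \ddot x+\frac3t\dot x+\nabla f(x)=0 .
\end{equation}
For convex $f$, the error $f(x(t))-f^\star$ is $\Order{1/t}$ for the first ODE and $\Order{1/t^2}$ for the second.

A rate in $t$ means little by itself, since substituting $\alpha(t)$ for $t$ changes it at will~\cite{Wibisono}. Ushiyama--Sato--Matsuo~\cite{USM} therefore normalize time so that the Jacobian of the vector field has spectral radius $\Theta(1)$, and call the resulting rate \emph{essential}. Their main theorem justifies the name. It states that if $\dot\alpha$ is monotone and every step keeps the eigenvalues in a fixed bounded stability domain, then $k$ steps cover the normalized time $\alpha(t_k)=\Order{k}$. The sequel~\cite[Theorem~2]{USM2} treats classes of objective functions and gives the bound in the form $\alpha(t_k)\le(r+\varepsilon)k$ for infinitely many $k$, where $r$ is the radius of the domain.

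However, a computation can be stable although many of its steps are not. This has been known for the Euler method since Young's Chebyshev steps~\cite{Young} and their stable orderings~\cite{LF,AGZ}, and it underlies recent accelerations by long steps~\cite{AP}. Wu--Zheng--Cai--Luo~\cite{Wu} showed that long steps also help the extragradient method on biaffine games, where the best rate lies between $k^{-2/3-\varepsilon}$ and $k^{-2/3+\varepsilon}$. The theorems of~\cite{USM,USM2} exclude such steps.

In this letter, we remove the restriction on the individual steps. Theorem~\ref{main} bounds $\alpha(t_k)$ for any explicit Runge--Kutta method whose accumulated amplification is bounded. The bound is still $\Order{k}$ for ODEs like~\eqref{suODE}. In general it has an explicit exponent $\gamma\in[1,2]$, and Theorem~\ref{sharp} shows that for $\gamma>1$ it is attained up to a constant factor, at all $k$ simultaneously. Theorem~\ref{value} passes from elapsed time to objective values.

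Several tools below appear in~\cite{Wu} for the extragradient method: power-law steps, a Mellin integral as the criterion, van der Corput ordering, and averaging over a power-law random problem. We add a random problem that works at the critical exponent itself, for every method and for eigenvalues that change from step to step, together with a matching construction and the treatment of time rescaling.

\section{Preliminary: accumulated stability}
We fix a consistent explicit Runge--Kutta method with real coefficients. Its stability function (cf.~\cite{Hairer}) is a real polynomial
\[
 R(z)=\prod_{j=1}^s(1+a_jz),\qquad a_j\ne0,\quad \sum_j a_j=1,
\]
and its stability domain is $\{z\in\CC\mid |R(z)|\le1\}$. The letters $c,K$ denote positive constants that may change from line to line.

\begin{dfn}
For $z_1,z_2,\ldots\in\CC$ (step sizes times eigenvalues), let
\[
 P_k(\lambda)=\prod_{i=1}^kR(\lambda z_i),\qquad
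 A_k=\max_{0\le\lambda\le1}|P_k(\lambda)|,\qquad
 T_k=\sum_{i=1}^k|z_i| .
\]
We call $A_k\ge1$ the \emph{accumulated amplification}.
\end{dfn}

\begin{rem}
For the gradient flow and $z_i=-h_i$, the number $A_k$ is exactly the largest factor by which the steps $h_1,\dots,h_k$ magnify an initial error on a $1$-smooth convex quadratic. For general ODEs it is a frozen-coefficient quantity, as is the condition in~\cite{USM}. If the segments $[0,z_i]$ lie in the stability domain, then $A_k=1$. The maximum over $\lambda$ is needed: after an Euler step with $z_1=-1$ we have $P_k(1)=0$, whatever follows.
\end{rem}

We use two elementary facts. First, with $\bar a=\max_j|a_j|$,
\begin{equation}\label{half}
 |P_k(\lambda_k)|\ge1-s\bar aT_k\lambda_k\ge\tfrac12
 \quad\text{at}\quad \lambda_k=(1+2s\bar aT_k)^{-1}.
\end{equation}
Second, by the extremal property of Chebyshev polynomials (cf.~\cite{BE}), every complex polynomial $Q$ of degree at most $n$ satisfies
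\begin{equation}\label{cheb}
 |Q(\lambda)|\le(4\lambda)^n\max_{[0,1]}|Q|\qquad(\lambda\ge1).
\end{equation}

For $0\le\theta\le\pi/2$, put $u_\theta(x)=\log|R(-x\re^{\ri\theta})|$ and
\[
 \Gamma_\theta=\{-x\re^{\pm\ri\psi}\mid x\ge0,\ \theta\le\psi\le\pi/2\}.
\]
Thus $\Gamma_0$ is the closed left half-plane and $\Gamma_{\pi/2}$ is the imaginary axis. Recall the classical integral
\[
 \int_0^\infty\log|1+x\re^{\ri\psi}|\,x^{-1-b}\dd x=\frac{\pi\cos b\psi}{b\sin\pi b}\qquad(0<b<1,\ |\psi|\le\pi).
\]
Writing $\varphi_j=|\arg a_j|\in[0,\pi]$ and pairing conjugate factors, we obtain
\begin{gather*}
 M(b):=\int_0^\infty u_\theta(x)x^{-1-b}\dd x=\frac{\pi D_\theta(b)}{b\sin\pi b},\\
 D_\theta(b):=\sum_{j=1}^s|a_j|^b\cos\bigl(b\min\{\theta,\varphi_j\}\bigr)\cos\bigl(b(\pi-\max\{\theta,\varphi_j\})\bigr).
\end{gather*}

\begin{dfn}\label{exponent}
Let $\beta$ be the smallest positive zero of $D_\theta$ and $m$ its multiplicity. We call $\gamma=1/\beta$ the \emph{growth exponent}, and set
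\[
 \Phi_\theta(k)=\bigl(k\log^{m-1}(\re k)\bigr)^{\gamma}.
\]
\end{dfn}

All terms of $D_\theta(b)$ are positive for $0\le b<\pi/(2\pi-2\theta)$, and $D_\theta(1)=-\cos\theta$. Hence $\beta$ exists, and
\[
 1<\gamma\le2-2\theta/\pi\qquad(\theta<\pi/2).
\]
Moreover $D_{\pi/2}(b)=\cos(b\pi/2)\sum_j|a_j|^b\cos(b\min\{\varphi_j,\pi-\varphi_j\})$, and the last sum equals $\sum_j|\Real a_j|>0$ at $b=1$. Thus $\Phi_{\pi/2}(k)=k$.

\section{Essential convergence rate with arbitrary steps}
Our setting follows~\cite{USM}. The model is a first-order system $\dot y=g_0(y,t)$, possibly nonlinear and non-autonomous. We integrate its rescaled version
\[
 \dot y=\dot\alpha(t)\,g_0(y,\alpha(t))\qquad(t\ge t_0>0),
\]
where $\alpha$ is $C^1$, $\alpha>0$, $\dot\alpha>0$ and $\alpha(t)\to\infty$. The step sizes $h_k>0$ are arbitrary, $t_k=t_{k-1}+h_k$, and $y^{(k)}$ is the numerical solution.

We suppose that $g_0$ is a \emph{proper representative} along this solution, that is, the spectral radius of $(\partial g_0/\partial y)(y^{(k-1)},\alpha(t_{k-1}))$ stays between two positive constants. Let $\mu_k$ be any eigenvalue of this matrix, chosen so that $\inf_k|\mu_k|>0$. The quantities $A_k$ and $T_k$ are formed from
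\[
 z_k=h_k\dot\alpha(t_{k-1})\mu_k .
\]

\begin{thm}\label{main}
Suppose that $\dot\alpha$ is monotone, $t_k\to\infty$ and $\sup_kA_k<\infty$. Consider either of the following cases.
\begin{enumerate}
\item[(a)] All $\mu_k$ lie in $\Gamma_\theta$, and $\Phi=\Phi_\theta$.
\item[(b)] $\dot\alpha$ is nondecreasing, $\Real\mu_k=\mathrm{o}(1/\log\alpha(t_{k-1}))$, and $\Phi(k)=k$.
\end{enumerate}
Then there is a constant $K$ such that
\begin{equation}\label{clock}
 \alpha(t_k)\le K\Phi(k)
\end{equation}
for infinitely many $k$. If $\log\alpha$ is concave, then \eqref{clock} holds for all $k\ge1$.
\end{thm}

Let us explain the statement before proving it. Case (a) with $\theta=0$ needs only $\Real\mu_k\le0$. Case (b), and case (a) with $\theta=\pi/2$, give the linear bound of~\cite{USM} although no step is required to lie in the stability domain. The usual rescalings $t^p$ $(p>0)$, $\re^t-1$ and $\log(1+t)$ are all log-concave.

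\begin{rem}
Monotonicity of $\dot\alpha$ alone does not give a bound for all $k$, even under the hypothesis of~\cite{USM}. Take the Euler method with $\mu_k=-1$ and $h_k=1/\dot\alpha(t_{k-1})$, and build $\dot\alpha$ as follows. Keep it constant until $t$ has advanced by at least one. During the first half of the next step, say the $k$th, increase it continuously by the factor $k^3$, and then repeat. Now $z_k=-1$ and $t_k\to\infty$, but $\alpha(t_k)\ge k^3/2$ infinitely often. The subsequence in Theorem~\ref{main} and in~\cite{USM2} is therefore necessary.
\end{rem}

The theorem rests on the following inequalities, which assume nothing about stability.

\begin{prop}\label{ineq}
There are constants $c,K$, depending only on $R$ and $\theta$, with the following properties. If $z_1,\dots,z_k\in\Gamma_\theta$, then for every $\tau\ge1$
\begin{equation}\label{master}
 s\sum_{i=1}^k\log\Bigl(1+\frac{c|z_i|}{\tau}\Bigr)\le\log A_k+Kk\tau^{-\beta}\log^{m-1}(\re\tau),
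\end{equation}
and consequently
\begin{equation}\label{Ta}
 T_k\le KA_k^{1/s}\,\Phi_\theta(k).
\end{equation}
For arbitrary $z_1,\dots,z_k\in\CC$ and $\Sigma_k=\sum_{i\le k}|\Real z_i|$,
\begin{equation}\label{Tb}
 T_k\le KA_k^{1/s}\bigl(k+\Sigma_k\log(\re+T_k)\bigr).
\end{equation}
\end{prop}

If $|z_i|\le H$ with $H\ge1$, then \eqref{master} at $\tau=H$ gives
\[
 T_k\le K\bigl(H\log A_k+kH^{1-\beta}\log^{m-1}(\re H)\bigr),
\]
which connects the linear bound for bounded steps to~\eqref{Ta}. For comparison, the inequalities of Markov and Bernstein (cf.~\cite{BE}) give $T_k\le2s^2k^2A_k$ for negative $z_i$ and $T_k\le skA_k$ for purely imaginary $z_i$. They use only the degree of $P_k$, and so they detect neither $\gamma$ nor the power $1/s$.

\begin{proof}[Proof of Theorem~\ref{main}]
We admit Proposition~\ref{ineq} for the moment. Put $\alpha_k=\alpha(t_k)$, $\eta_k=h_k\dot\alpha(t_{k-1})$ and $S_k=\sum_{i\le k}\eta_i$, so that $S_k=\Theta(T_k)$. By~\eqref{half}, $|R(\lambda_{k-1}z_k)|\le2A_k$. Hence $\lambda_{k-1}|z_k|$ is bounded, and $T_k\le K(1+T_{k-1})$. When $\dot\alpha$ is nondecreasing, we have $S_{k-1}\le\alpha_{k-1}$ and thus
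\begin{equation}\label{ratio}
 T_k\le K\alpha_{k-1}.
\end{equation}

We claim that $S_k=\Order{\Phi(k)}$. In case (a) this is~\eqref{Ta}. In case (b) we may assume $T_k\to\infty$, and then \eqref{ratio} gives $|\Real z_i|/|z_i|=\mathrm{o}(1/\log T_i)$. The indices with $T_i\le\sqrt{T_k}$ contribute at most $\sqrt{T_k}$ to $\Sigma_k$, and the others contribute $\mathrm{o}(T_k/\log T_k)$. So \eqref{Tb} reads $T_k\le Kk+\mathrm{o}(T_k)$, and the claim follows.

It remains to compare $\alpha_k$ with $S_k$. If $\dot\alpha$ is nonincreasing, then $\alpha_k\le\alpha_0+S_k$ and we are done. Let $\dot\alpha$ be nondecreasing. If $\log\alpha$ is concave, then by~\eqref{ratio}
\[
 \alpha_k\le\alpha_{k-1}\exp(\eta_k/\alpha_{k-1})\le\alpha_{k-1}+K\eta_k,
\]
and summation gives \eqref{clock} for all $k$. In general, suppose that $\alpha_{k-1}\ge2S_k$ for all large $k$. Then $d_k=(\alpha_k-2S_k)/\dot\alpha(t_k)$ is eventually nonnegative, and $\alpha_k\le\alpha_{k-1}+h_k\dot\alpha(t_k)$ yields
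\[
 d_k\le h_k+\frac{\alpha_{k-1}-2S_k}{\dot\alpha(t_k)}
 \le h_k+\frac{\alpha_{k-1}-2S_k}{\dot\alpha(t_{k-1})}=d_{k-1}-h_k .
\]
This contradicts $\sum h_k=\infty$. Hence $\alpha_{k-1}<2S_k\le K\Phi(k-1)$ infinitely often.
\end{proof}

We now turn to Proposition~\ref{ineq}. The plan is to evaluate $\log|P_k|$ at a random point, chosen so that every step, short or long, makes a positive contribution on average. The lighter the tail of this point, the better the bound. The next lemma provides the critical tail. Its last step is a continuous analogue of the Poincar\'e--P\'olya method of making the coefficients of a positive polynomial positive by a multiplier.

\begin{lem}\label{test}
Let $\theta<\pi/2$, and take $\beta'\in(\beta,1)$ such that $D_\theta$ has no zero in $(\beta,\beta']$. There is an integrable real random variable $Y$ such that $\Psi(X)=\EE\,u_\theta(X\re^Y)$ satisfies
\begin{equation}\label{Psi}
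 \Psi(X)\ge s\log(1+cX),\qquad \Psi(X)\ge c\min\{1,X^{\beta'}\}\qquad(X>0),
\end{equation}
and
\begin{equation}\label{tail}
 \PP(Y>y)\le K(1+|y|)^{m-1}\re^{-\beta y}\qquad(y\in\RR).
\end{equation}
For each $b\in[0,\beta)$, the density of $Y$ is at most $K_b\re^{-by}$ on $\RR$.
\end{lem}

\begin{proof}
The function $v(\xi)=u_\theta(\re^\xi)$ is locally integrable. It is $\Order{\re^\xi}$ at $-\infty$ and $s\xi+\Order{1}$ at $+\infty$, and $\int v(\xi)\re^{-b\xi}\dd\xi=M(b)$. Let $Z$ be a sum of independent exponential variables, $m$ of rate $\beta$ and one of rate $\beta'$. For $b<\beta$,
\[
 \EE\,\re^{bZ}=q(b):=\Bigl(\frac{\beta}{\beta-b}\Bigr)^m\frac{\beta'}{\beta'-b}.
\]
The pole of $q$ at $\beta$ exactly cancels the zero of $M$. So $Mq$ is analytic and has no zero on $(0,\beta')$, and it is therefore positive there. By partial fractions, the density of $Z$ on $[0,\infty)$ is
\[
 p(y)=p_1(y)\re^{-\beta y}+p_0\re^{-\beta'y},
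\]
where $p_1$ is a polynomial of degree less than $m$ and $p_0=\lim_{b\to\beta'}(\beta'-b)q(b)\neq0$. Since $Mq>0$ and $M(\beta')\ne0$, we have $p_0M(\beta')>0$.

Let $V(\xi)=\EE\,v(\xi+Z)=\int_\xi^\infty v(y)p(y-\xi)\dd y$. This function is continuous and equals $s\xi+\Order1$ at $+\infty$. Extend $p$ to $\RR$ by the same formula. As $\int v(y)y^j\re^{-\beta y}\dd y=0$ for $j<m$, we get, for $\xi\to-\infty$,
\[
 V(\xi)=p_0M(\beta')\re^{\beta'\xi}-\int_{-\infty}^\xi v(y)p(y-\xi)\dd y
 =p_0M(\beta')\re^{\beta'\xi}+\Order{\re^\xi}.
\]
In particular $V>0$ outside some interval $[-y_0,y_0]$. The identity $\int V(y)\re^{-by}\dd y=M(b)q(b)$ holds on $(0,\beta)$ by Fubini's theorem, and on $(0,\beta')$ by analyticity. For all other real $b$ the integral is $+\infty$. Thus
\begin{equation}\label{pos}
 \int V(y)\re^{-by}\dd y\in(0,+\infty]\qquad(b\in\RR).
\end{equation}

We claim that, for some $\varepsilon\in(0,1]$,
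\begin{equation}\label{gauss}
 \int V(y)\re^{-by-\varepsilon y^2}\dd y>0\qquad(b\in\RR).
\end{equation}
Uniformly in $\varepsilon\le1$, the negative part of $V$ contributes at most $K\re^{|b|y_0}$ in modulus, while one of the intervals $\pm[y_0+1,y_0+2]$ contributes at least $c\re^{|b|(y_0+1)}$. So \eqref{gauss} can fail only for $b$ in a fixed compact set. If it failed along $\varepsilon_n\to0$ and $b_n\to b$, Fatou's lemma would contradict~\eqref{pos}. This proves the claim.

Set $Y=Z+N$, where $N$ is independent of $Z$ and has density proportional to $\re^{-\varepsilon y^2}$. By~\eqref{gauss}, the continuous function $\Psi(\re^\xi)=\EE\,V(\xi+N)$ is positive everywhere. By dominated convergence, $\Psi(X)/X^{\beta'}$ has a positive limit as $X\to0$. Also $\Psi(X)=s\log X+\Order1$ as $X\to\infty$. These three properties give~\eqref{Psi}.

The bound \eqref{tail} holds for $Z$. It is preserved when we add any independent variable $N$ with $\EE(1+|N|)^{m-1}\re^{\beta N}<\infty$, so it holds for $Y$. Finally, the density of $Y$ is $K\EE\,\re^{-\varepsilon(y-Z)^2}\le K\EE\,\re^{-b(y-Z)}=Kq(b)\re^{-by}$.
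\end{proof}

\begin{proof}[Proof of Proposition~\ref{ineq}]
Let $\Lambda>0$ be a random variable such that $\log\Lambda$ satisfies~\eqref{tail}. For $\tau\ge1$,
\[
 \EE\bigl[\log(4\Lambda/\tau);\Lambda>\tau\bigr]
 =\PP(\Lambda>\tau)\log4+\int_\tau^\infty\PP(\Lambda>x)\frac{\dd x}{x}
 \le K\tau^{-\beta}\log^{m-1}(\re\tau).
\]
Hence, by~\eqref{cheb}, every polynomial $Q$ of degree at most $n$ satisfies
\begin{equation}\label{upper}
 \EE\log|Q(\Lambda/\tau)|\le\log\max_{[0,1]}|Q|+Kn\tau^{-\beta}\log^{m-1}(\re\tau).
\end{equation}
Taking $Q=P_k$, we obtain \eqref{master} as soon as $\Lambda$ also satisfies
\begin{equation}\label{key}
 \EE\log|R(\Lambda z)|\ge s\log(1+c|z|)\qquad(z\in\Gamma_\theta).
\end{equation}
Then \eqref{Ta} follows from the choice $\tau=\Phi_\theta(k)$ and the inequality $\sum\log(1+x_i)\ge\log(1+\sum x_i)$.

Let us construct $\Lambda$ for $\theta<\pi/2$. For $0\le\psi<\psi'\le\pi/2$, let $W_{\psi,\psi'}$ be the modulus of a point distributed by the harmonic measure of the sector $|\arg w|<\psi'$ at $\re^{\ri\psi}$, and let $W_{\psi,\psi}=1$. The bounded harmonic function $|w|^{\ri\xi}\cosh(\xi\arg w)$ shows that
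\[
 \EE\,W_{\psi,\psi'}^{\ri\xi}=\frac{\cosh\xi\psi}{\cosh\xi\psi'}\qquad(\xi\in\RR).
\]
So $\log W_{\psi,\psi'}$ is symmetric, with mean zero. Moreover, for $\theta\le\psi\le\pi/2$, the variable $W_{\theta,\pi/2}$ has the law of an independent product $W_{\theta,\psi}W_{\psi,\pi/2}$.

The function $w\mapsto\log|R(-xw)|$ is subharmonic and grows logarithmically, so in a sector it is at most the Poisson integral of its boundary values (cf.~\cite{Ransford}). As it is also invariant under conjugation,
\[
 u_\theta(x)\le\EE\,u_\psi(xW_{\theta,\psi}).
\]
Take $\Lambda=\re^YW_{\theta,\pi/2}$ with independent factors. The second factor is the modulus of a Cauchy variable and has finite moments of all orders in $(-1,1)$. Hence $\log\Lambda$ satisfies~\eqref{tail}. For $z=-X\re^{\pm\ri\psi}\in\Gamma_\theta$, the last display, \eqref{Psi}, and Jensen's inequality in the variable $\log W_{\psi,\pi/2}$ give
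\[
 \EE\log|R(\Lambda z)|\ge\EE\,\Psi(XW_{\psi,\pi/2})
 \ge s\,\EE\log(1+cXW_{\psi,\pi/2})\ge s\log(1+cX).
\]
This is~\eqref{key}.

For $\theta=\pi/2$, where $\beta=m=1$, take $\Lambda=|C|$ with $C$ standard Cauchy. Choose $a_j^*\in\{\pm a_j\}$ with $\Real a_j^*\ge0$. By symmetry and Poisson's formula for the right half-plane,
\[
 \EE\log|R(\pm\ri X\Lambda)|=\sum_j\EE\log|1+\ri CXa_j^*|=\sum_j\log|1+Xa_j^*| .
\]
This is positive for $X>0$, has derivative $\sum_j|\Real a_j|\ge1$ at zero, and is $s\log X+\Order1$ at infinity. Thus \eqref{key} holds again.

To prove~\eqref{Tb}, we keep $\Lambda=|C|$ and rotate $z$. For $r>0$,
\[
 \EE\bigl|\partial_\psi\log|1+\Lambda r\re^{\ri\psi}|\bigr|
 =\frac{2r}\pi\int_0^\infty\frac{x}{r^2+x^2}\,\frac{|\sin\psi|}{|1+x\re^{\ri\psi}|^2}\dd x
 \le Kr\log(\re+1/r).
\]
Indeed, the last fraction is at most $4$ for $x\le1/2$ and has total integral at most $\pi$, while $x/(r^2+x^2)\le2$ for $x\ge1/2$. A rotation by at most $\frac\pi2|\Real z|/|z|$ takes $z\neq0$ to the imaginary axis. Therefore
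\[
 \EE\log|R(\Lambda z)|\ge s\log(1+c|z|)-K|\Real z|\log(\re+1/|z|).
\]
We apply this to $z_i/\tau$ and use $|\Real z_i|\log(\re+\tau/|z_i|)\le|\Real z_i|\log(\re\tau)+1$. Together with~\eqref{upper}, this gives
\[
 s\log(1+cT_k/\tau)\le\log A_k+K\bigl(k+\Sigma_k\log(\re\tau)\bigr)/\tau .
\]
Let $\tau=k+\Sigma_k\log(\re+T_k)$. If $\tau\ge T_k$, then \eqref{Tb} is trivial. Otherwise the last term is bounded, and \eqref{Tb} follows.
\end{proof}

Next we show that the exponent, the logarithm and the power of $A_k$ in \eqref{Ta} are all optimal.

\begin{thm}\label{sharp}
Let $\theta<\pi/2$. There is an infinite sequence $x_i>0$ such that, with $z_i=-x_i\re^{\ri\theta}$, for all $k\ge1$,
\begin{equation}\label{decay}
 |P_k(\lambda)|\le K_*\bigl(1+\lambda\Phi_\theta(k)\bigr)^{-s}\quad(0\le\lambda\le1),
 \qquad T_k\ge c\,\Phi_\theta(k),
\end{equation}
where $K_*$ and $c$ are constants. Moreover, uniformly in $k\ge2$ and $A\ge K_*$,
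\[
 \sup\{T_k\mid z_1,\dots,z_k\in\Gamma_\theta,\ A_1,\dots,A_k\le A\}=\Theta\bigl(A^{1/s}\Phi_\theta(k)\bigr).
\]
\end{thm}

To see what this means for Theorem~\ref{main}, take $\dot x=-\re^{\ri\theta}\nabla f(x)$ on $\CC=\RR^2$ with $f=|x|^2/2$, and any $\alpha$ with nondecreasing $\dot\alpha$. The steps $h_k=x_k/\dot\alpha(t_{k-1})$ keep $A_k$ bounded and reach $\alpha(t_k)\ge c\,\Phi_\theta(k)$. In case (a), the linear bound is thus valid precisely for $\theta=\pi/2$, whatever the method.

\begin{proof}
Write $u=u_\theta$ and $\Phi=\Phi_\theta$. Fix $\delta\in(0,1]$ such that $-2x\le u(x)\le-\frac12x\cos\theta$ on $[0,\delta]$. We estimate $\sum_iu(\lambda x_i)$ for $0<\lambda\le\delta$, and multiply all steps by $\delta$ at the end. The sequence is made of blocks, each of which is a quadrature rule for a power law.

Let $n=2^\nu$, $H=H_\nu=c_0\Phi(n)$ and $w(x)=Bx^{-1-\beta}\log^{m-1}x$, where $B$ is determined by $\int_1^Hw=n$. As $n\to\infty$, we have $B/n\to\beta^m/(m-1)!$ and
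\[
 G:=BH^{-\beta}\log^{m-1}H\to c_0^{-\beta}\beta/(m-1)! .
\]
Choose $c_0$ so that this limit is $6$. Choose $\nu_0$ so that $5\le G\le7$, $B\le n$ and $H\ge\re$ for $\nu\ge\nu_0$. Then
\begin{equation}\label{wbound}
 0\le w(x)\le7H^\beta x^{-1-\beta}\qquad(1\le x\le H).
\end{equation}
Put $L=L_\nu=\log(1+\lambda H)$.

Since $M$ vanishes to order $m$ at $\beta$, we have $\int_0^\infty u(\lambda x)w(x)\dd x=0$. The part over $(0,1)$ has modulus at most $K_1n\lambda$ for a constant $K_1$. The part over $(H,\infty)$ is
\[
 G\int_1^\infty u(\lambda Hy)\,y^{-\beta}\Bigl(1+\frac{\log y}{\log H}\Bigr)^{m-1}\frac{\dd y}y\ge5sL-K .
\]
Here we replaced $u(x)$ by $s\log(1+x)$ at a bounded cost. This is allowed because their difference is locally integrable and bounded near $0$ and $\infty$, while $y^{-\beta}(1+\log y)^{m-1}$ is bounded and integrable against $\mathrm{d}y/y$ on $[1,\infty)$. Consequently
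\begin{equation}\label{I}
 I:=\int_1^Hu(\lambda x)w(x)\dd x\le K_1n\lambda-5sL+K .
\end{equation}

Define $x(\sigma)\in[1,H]$ for $\sigma\in[0,n]$ by $\int_{x(\sigma)}^Hw=\sigma$. We claim that, for every divisor $d$ of $n$ and every residue class $\mathcal C\subset\{0,\dots,n-1\}$ modulo $d$,
\begin{equation}\label{quad}
 \sum_{\sigma\in\mathcal C}u(\lambda x(\sigma))\le I/d+4sL+K .
\end{equation}
Consider one of the $s$ factors, $\chi(\sigma)=\log|1-a_j\re^{\ri\theta}\lambda x(\sigma)|$. It is at most $L+K$. It decreases up to some point $\sigma_*\in[0,n]$ and increases afterwards, because the squared modulus is convex in $x$. If $\chi(\sigma)<-y\le-\log2$, then $\bigl|1-|a_j|\lambda x(\sigma)\bigr|<\re^{-y}$. By~\eqref{wbound}, such $\sigma$ form a set of measure at most $K(\lambda H)^\beta\re^{-y}\le K\re^{L-y}$. Integration in $y$ gives
\[
 \int_E\chi\ge-(L+K)|E|\qquad\text{for measurable }E\subset[0,n]\text{ with }|E|\ge1 .
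\]
If $d<n$, set aside the first and last points of $\mathcal C$. At each other point, $\chi(\sigma)$ is at most the mean of $\chi$ over $[\sigma-d,\sigma]$ if $\sigma\le\sigma_*$, and over $[\sigma,\sigma+d]$ otherwise. These intervals do not overlap, and they leave uncovered a set of measure $2d$. Hence $\sum_{\mathcal C}\chi\le d^{-1}\int_0^n\chi+4(L+K)$. For $d=n$ the same bound follows by taking $E=[0,n]$. Summing over $j$ proves~\eqref{quad}.

Block $\nu$ consists of $\lceil2K_1/\cos\theta\rceil n$ steps of length one, followed by $x(0),\dots,x(n-1)$ in bit-reversed (van der Corput) order. The unit steps contribute at most $-K_1n\lambda$. By \eqref{I} and \eqref{quad} with $d=1$, the whole block contributes at most $K-sL_\nu$. It contributes at most $0$ if $\lambda H_\nu\le\delta$. Since $2\le H_{\nu+1}/H_\nu\le K$, the two bounds combine into
\begin{equation}\label{block}
 (\text{contribution of block }\nu)\le-\tfrac12L_\nu+e_\nu,\qquad e_\nu\ge0,\quad\sum_\nu e_\nu\le K .
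\end{equation}
Indeed, take $e_\nu=L_\nu/2$ when $\lambda H_\nu\le\delta$, take $e_\nu=K$ for the boundedly many other $\nu$ with $L_\nu\le2K$, and take $e_\nu=0$ for the rest.

Now consider an initial part of a block. If it contains only unit steps, it contributes at most $0$. Otherwise its indices $\sigma$ form a disjoint union of residue classes whose moduli are distinct powers of two. For any power of two $d_0$, the classes of modulus greater than $d_0$ lie in a single class modulo $d_0$. Both facts follow by splitting an initial interval of integers into dyadic intervals and reversing bits.

Let $d_0$ be the least power of two with $d_0\ge\re^L$. A term $u(\lambda x(\sigma))$ can be positive only if $x(\sigma)>\delta/\lambda$, and then $\sigma\le K\re^L$ by~\eqref{wbound}. So the classes of modulus greater than $d_0$ contain at most $K$ positive terms in all, each at most $sL+K$. There are at most $K(1+L)$ remaining classes, and their moduli satisfy $\sum1/d\le1$. By \eqref{I} and \eqref{quad}, the initial part, including its unit steps, contributes at most $K(1+L^2)$.

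Finally, we concatenate $J$ copies of block $\nu_0$, then $J$ copies of block $\nu_0+1$, and so on. We have $L_{\nu_0}\le K$, $0\le L_{j+1}-L_j\le K$ and $L_{j+1}\le KL_j$. Summing $L_{j+1}^2-L_j^2\le KL_j$ gives $\sum_{\nu_0\le j<\nu}L_j\ge cL_\nu^2-K$. If step $k$ lies in a copy of block $\nu$, then \eqref{block} yields
\[
 \sum_{i\le k}u(\lambda x_i)\le J(K-cL_\nu^2)+K(1+L_\nu^2),
\]
with constants independent of $J$. For a large fixed $J$, this is at most a constant minus $sL_\nu$. Since $k=\Order{2^\nu}$, we have $H_\nu\ge c\,\Phi(k)$, and the first part of \eqref{decay} follows. Evaluating it at $\lambda_k$ and using \eqref{half} and $T_k\ge x_1$ gives the second part.

For the last assertion, keep $x_1,\dots,x_{k-1}$ and replace $x_k$ by $(A/K_*)^{1/s}\Phi(k-1)/\bar a$. The new factor has modulus at most $(A/K_*)(1+\lambda\Phi(k-1))^s$, so $A_k\le A$. The matching upper bound is~\eqref{Ta}.
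\end{proof}

So far we have frozen $\dot\alpha$ within each step and measured elapsed time, as in~\cite{USM,USM2}. For the gradient flow we can dispense with both simplifications. Apply the method to $\dot x=-\dot\alpha(t)\nabla f(x)$ with $f(x)=\lambda x^2/2$ and $x^{(0)}=1$, using step sizes that do not depend on $\lambda$. Let
\[
 \mathcal E_k=\max_{0\le\lambda\le1}\bigl(f(x^{(k)})-f^\star\bigr).
\]

\begin{thm}\label{value}
Suppose that the method has exactly $s=\deg R$ stages, with nodes in $[0,1]$. Suppose that $\alpha$ is $C^2$ and $|\alpha\ddot\alpha|\le\kappa\dot\alpha^2$ for some $\kappa>0$. Then there are constants $c,K$, independent of the step sizes, such that for all $k\geq1$ and all $h_1,\dots,h_k>0$,
\[
 \mathcal E_k\ge\frac{c}{\Phi_0(k)\log^K(\re k)} .
\]
For $\alpha(t)=t^p$ with $p\ge1$, the factor $\log^K(\re k)$ can be omitted.
\end{thm}

Without rescaling, \eqref{decay} already gives $\mathcal E_k\le K/\Phi_0(k)$. Hence rescalings such as $t^p$, $\re^t-1$ or $\exp(t^2)-1$ cannot improve the exponent of the best discrete rate, however the steps are chosen.

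\begin{proof}
Let $\theta=0$ and $\tau=\Phi_0(k)$. Choose $b<\beta<\beta'$ so close to $\beta$ that Lemma~\ref{test} applies and the number $\rho$ defined by
\[
 b=(1-b/s)\beta'+(b/s)\rho
\]
is positive. Let $Y$ be given by that lemma. The function $F(a)=\EE\log|1+a\re^Y|$ satisfies
\begin{equation}\label{F}
 F(a)\ge\max\{0,\log|a|\}-K,\qquad|F(a)-F(a')|\le K|a-a'|^b\qquad(a,a'\in\CC).
\end{equation}
For the first bound, use $\log|1-\re^\xi|=\max\{0,\xi\}+\log(1-\re^{-|\xi|})$ at $\xi=Y+\log|a|$, and recall that $Y$ is integrable with bounded density. For the second, $\log(1+x)\le x^b/b$ gives
\[
 F(a)-F(a')\le b^{-1}|a-a'|^b\,\EE\bigl|\re^{-Y}-|a'|\bigr|^{-b}.
\]
Fix $b_1\in(b,\beta)$. The density of $\re^{-Y}$ at $x$ is at most $Kx^{b_1-1}$, so any interval of length $r$ has probability at most $Kr^{b_1}$. The last expectation is therefore bounded uniformly in $a'$.

Write the values of $h_i\dot\alpha$ at the stage times of step $i$ as $\bar\eta_iw_1,\dots,\bar\eta_iw_s$ with $\max_jw_j=1$. Put $\varepsilon_i=1-\min_jw_j$ and $X_i=\bar\eta_i/\tau$. With the Butcher coefficients $\mathbf A,\mathbf b$ and $\mathbf W=\operatorname{diag}(w_j)$, the step multiplies $x$ by $R_i(-\lambda\bar\eta_i)$, where
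\[
 R_i(z)=1+z\mathbf b^\top\mathbf W(I-z\mathbf A\mathbf W)^{-1}\mathbf 1=\prod_{j=1}^s(1+a_j^{(i)}z).
\]
Its leading coefficient is $\prod_ja_jw_j$, and its coefficients differ from those of $R$ by $\Order{\varepsilon_i}$. By Ostrowski's theorem~\cite[Appendix~A]{Ostrowski}, if two monic polynomials of degree $s$ have bounded coefficients that differ by $\Order\varepsilon$, their roots can be paired within distance $\Order{\varepsilon^{1/s}}$. Applying this to the reversed polynomials, we may assume $|a_j^{(i)}-a_j|\le K\varepsilon_i^{1/s}$.

Let $\Psi_i=\EE\log|R_i(-X_i\re^Y)|$. By the first part of~\eqref{F}, there is $K_0\ge1$ such that
\begin{equation}\label{large}
 \Psi_i\ge-K\ \text{ always},\qquad\Psi_i\ge0\ \text{ if }(1-\varepsilon_i)X_i\ge K_0 .
\end{equation}
By the second part, $\Psi_i\ge\Psi(X_i)-K(X_i^{\beta'})^{1-b/s}(\varepsilon_iX_i^\rho)^{b/s}$. Now \eqref{Psi} and Young's inequality give
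\begin{equation}\label{small}
 \Psi_i\ge cX_i^{\beta'}-K\varepsilon_iX_i^\rho\quad\text{if }X_i\le2K_0 .
\end{equation}
For $X_i>2K_0$ we use \eqref{large}, distinguishing $\varepsilon_i\le1/2$ from $\varepsilon_i>1/2$. In every case we obtain
\begin{equation}\label{always}
 \Psi_i\ge-K\varepsilon_i\min\{1,X_i^\rho\}.
\end{equation}

Put $\alpha_i=\alpha(t_i)$ and $\ell_i=\log(\alpha_i/\alpha_{i-1})$. The hypothesis says that $\log\dot\alpha$ is a $\kappa$-Lipschitz function of $\log\alpha$. Hence
\begin{equation}\label{reg}
 \varepsilon_i\le K\min\{1,\ell_i\},\qquad
 \bar\eta_i\le\re^{\kappa\ell_i}\alpha_i,\qquad
 (1-\varepsilon_i)\bar\eta_i\ge\re^{-\kappa}\alpha_{i-1}\min\{1,\ell_i\}.
\end{equation}
For the last bound, integrate $\dot\alpha$ over a subinterval of the step that contains the stage time and on which $\log\alpha$ increases by $\min\{1,\ell_i\}$.

Let $N$ be a large constant. A step with $\alpha_{i-1}\ge N\tau$ has $(1-\varepsilon_i)X_i\ge cN\varepsilon_i$ by~\eqref{reg}. So either $(1-\varepsilon_i)X_i\ge K_0$, or else $\varepsilon_i\le1/2$, $X_i\le2K_0$ and $\varepsilon_i\le X_i/(cN)$. By \eqref{large} or \eqref{small}, we have $\Psi_i\ge0$ once $N$ is large enough. At most one step has $\alpha_{i-1}<N\tau<\alpha_i$, and it contributes at least $-K$.

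For the other steps, put $y_i=\log(N\tau/\alpha_i)\ge0$. Then $\ell_i=y_{i-1}-y_i$ and $X_i\le N\re^{\kappa\ell_i-y_i}$. If $y_i\le1$ or $\kappa\ell_i\le y_i/2$, then \eqref{always} gives
\begin{equation}\label{sum}
 \Psi_i\ge-K\min\{1,\ell_i\}\re^{-\rho y_i/2}\ge-K\int_{y_i}^{y_{i-1}}\re^{-\rho y/2}\dd y,
\end{equation}
and these terms sum to at least $-K$. The remaining steps have $y_i>1$ and $y_{i-1}>(1+\frac1{2\kappa})y_i$. Since $y_0\le K\log(\re\tau)$, there are at most $K+K\log\log(\re\tau)$ of them. Altogether
\[
 \sum_{i=1}^k\Psi_i\ge-K-K\log\log(\re\tau).
\]
For $\alpha=t^p$ with $p\ge1$, we have $\bar\eta_i\le t_i\dot\alpha(t_i)=p\alpha_i$. Then \eqref{sum} holds whenever $y_i\ge0$, and the $\log\log$ term disappears.

Finally, $Q(\lambda)=\frac\lambda2\prod_iR_i(-\lambda\bar\eta_i)^2$ has degree $2sk+1$ and maximum $\mathcal E_k$ on $[0,1]$. Applying \eqref{upper} with $\Lambda=\re^Y$, we get
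\[
 \EE Y-\log(2\tau)+2\sum_{i=1}^k\Psi_i\le\log\mathcal E_k+K,
\]
which proves the theorem.
\end{proof}

\section{Illustrating examples}
We begin with the family of Wibisono et al.~\cite{Wibisono} that serves as the main example in~\cite{USM}:
\[
 \dot x=\frac pt(z-x),\qquad\dot z=-pt^{p-1}\nabla f(x).
\]
Its rate is $\Order{1/t^p}$. It arises by the rescaling $\alpha(t)=2t^{p/2}$ from the first-order form
\[
 \dot x=\frac2t(z-x),\qquad\dot z=-\frac t2\nabla f(x)
\]
of~\eqref{suODE}. An eigenvalue $a$ of the Hessian gives the Jacobian of the latter system the eigenvalues $-1/t\pm\ri\sqrt{a-1/t^2}$. Suppose that the largest $a$ stays between two positive constants along the iterates, and let $p\ge2$. Then case (b) of Theorem~\ref{main} applies to every time grid tending to infinity with bounded $A_k$, and it gives $t_k^p=\Order{k^2}$. The guarantee $1/t_k^p$ inherited from the ODE is thus no better than the essential rate $1/k^2$, even with steps far outside the stability domain.

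Next we compute some growth exponents. For the Euler method, $D_\theta(b)=\cos b(\pi-\theta)$ and $\gamma=2-2\theta/\pi$. This is the exponent in Szeg\H{o}'s version of Markov's inequality at a corner~\cite{Szego}. For a two-stage method of order two, $a_{1,2}=(1\pm\ri)/2$ and
\[
 \gamma=\min\{3/2,\ 2-2\theta/\pi\}.
\]
In both cases $m=1$. At $\theta=0$, solving $D_0(b)=0$ numerically gives $\gamma\approx1.51$ for three-stage methods of order three, and $\gamma\approx1.41$ for the classical fourth-order method. With bounded steps the choice of method affects only the constant in the linear bound, whereas here it determines the exponent.

The last example shows that the condition on $\alpha$ in Theorem~\ref{value} cannot be dropped: slowing down the ODE can speed up its discretization. Let $\alpha(t)=\frac12\log(1+t)$, and use Heun's method, for which $\Phi_0(k)=k^{3/2}$. A step of size $h=r(1+t)$ from time $t$ has the factor
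\[
 1-\tfrac12(\eta+\eta')\lambda+\tfrac12\eta\eta'\lambda^2,\qquad\eta=\frac r2,\quad\eta'=\frac r{2(1+r)}<\frac12 .
\]
At any fixed $\lambda=\zeta\in(0,1)$, this equals $1$ for $r=0$ and tends to $-\infty$ as $r\to\infty$. So for some $r$ the factor is $(1-\lambda/\zeta)(1-\lambda/\zeta')$. Here $\zeta+\zeta'=1/\eta+1/\eta'>2$, so that $|1-\lambda/\zeta'|\le1$ on $[0,1]$. Following Young's idea~\cite{Young}, let $\zeta$ run through the $k$ zeros of the polynomial $\sin((2k+1)\arcsin\sqrt\lambda)/((2k+1)\sqrt\lambda)$. Then
\[
 \mathcal E_k\le\frac1{2(2k+1)^2},
\]
which is of smaller order than any rescaling covered by Theorem~\ref{value} permits.

Two limitations remain. We have determined orders of growth but not the best constants, and the sharpness statements concern linear problems. Also, our arguments use the product structure of one-step methods. Multistep methods with variable steps, which include Nesterov's method~\cite{Nozawa}, lead to products of non-commuting matrices, and it would be interesting to find the analogue of Definition~\ref{exponent} for them.

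\end{document}
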